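# On the Regret of Two-Stage Stochastic Bandit: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Large online platforms often choose an item in two steps: a cheap first stage retrieves $h$ of $k$ arms, and an accurate second stage plays one of them. Liu et al. (MobiHoc 2024) state a regret bound for top-$h$ retrieval followed by LinUCB. We show that their main theorem is false as stated, so it cannot be proved at full strength: their algorithm can incur linear regret. We then change how the first stage initializes and updates its indices. A pigeonhole argument bounds the resulting regret by $\lfloor (k-1)/h\rfloor\bar\Delta$ plus the standard LinUCB guarantee, where $\bar\Delta$ is the largest gap. This implies the published inequality, constants included, whenever its first term is nonnegative. The change requires the second stage to report one number per round. Without that report, we prove a logarithmic bound that depends on all the gaps.

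**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** Multi-Armed Bandit, Two-Stage Systems, Regret Analysis

## 1 INTRODUCTION

A recommender system rarely has time to score its whole catalogue with its best model. It therefore retrieves a few candidates cheaply and ranks only those. When preferences are learned online, one wants to know how much regret the retrieval step adds.

Liu et al. [9] address this question with an algorithm called UCB-SR. Their main result, Theorem 1 of [9], bounds its regret by a logarithmic term for the first stage plus the regret of the second. Their argument enumerates the sets of overestimated arms, compares regression variances, and tunes a sample size.

The first obstacle to a simpler proof is that the statement is false. UCB-SR narrows the confidence interval of every retrieved arm, although only the played arm produces a reward. It can therefore discard the best arm without ever trying it. Counting plays instead of retrievals restores sublinear regret, but not the stated bound.

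The second obstacle is the factor $1/h$ in the bound, which calls for progress on $h$ arms in a round that yields one reward. We obtain this progress from the winning LinUCB score, which is an upper confidence bound for all $h$ candidates at once. Passing the ranker's statistics to the first stage was proposed by Hron et al. [5]. Running minima of scores, and the division of rounds that we use, appear in Tong et al. [10]. Our observation is that under top-$h$ retrieval the costly rounds have disjoint candidate sets, so they can simply be counted.

The results are as follows.

- We refute the published theorem for UCB-SR and for two natural repairs of it (Propositions 1 and 2).
- For a corrected index update, we prove a bound that needs no logarithmic term (Theorem 1). The analysis of the first stage is deterministic and one paragraph long. It uses no lemma of [9].
- For a first stage that sees only rewards, we prove a logarithmic bound valid for every second stage (Theorem 2). A lower bound shows why it must differ from the published one (Theorem 3).

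## 2 PRELIMINARIES

We describe the model in Sec. 2.1 and the statement under study in Sec. 2.2.

### 2.1 System Modeling

Arm $i\in[k]$ has a feature vector $a_i\in\mathbb R^d$ and mean $\mu_i=\langle\theta^*,a_i\rangle$, where $\|a_i\|_2\le L$ and $\|\theta^*\|_2\le B$. Rewards are independent, identically distributed for each arm, and have 1-sub-Gaussian noise. Unless stated otherwise, the analysis calls an optimal arm "arm 1". Write $\Delta_i=\mu_1-\mu_i$ and $\bar\Delta=\max_i\Delta_i>0$.

In round $t\le n$, the first stage chooses a set $\mathcal S_t$ of $h<k$ arms without seeing any features. The second stage sees the features of these arms, plays $I_t\in\mathcal S_t$, and receives $X_t$. The regret is

$$R(n)=\sum_{t=1}^n\Delta_{I_t}.$$

The second stage is LinUCB [1, 8], which plays the candidate with the largest score

$$U_t(i)=\langle\hat\theta_{t-1},a_i\rangle+\beta\|a_i\|_{V_{t-1}^{-1}}.$$

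Here $V_t=\lambda I+\sum_{s\le t}a_{I_s}a_{I_s}^T$ and $\hat\theta_t=V_t^{-1}\sum_{s\le t}a_{I_s}X_s$. For $\lambda>0$ and $\delta_2\in(0,1)$, we set

$$\Lambda=d\log\Big(1+\frac{nL^2}{d\lambda}\Big),\qquad \beta=\sqrt\lambda B+\sqrt{2\log(1/\delta_2)+\Lambda}.$$

The standard regret guarantee of LinUCB is

$$R_2(n,h)=\max\{\bar\Delta,2\beta\}\sqrt{2n\Lambda}.\tag{1}$$

It does not depend on the number of arms, but we keep the notation of [9]. It comes from two facts, valid for any adaptively chosen arms ([1]; see [7, Theorem 20.5 and Lemma 19.4]):

- **(F1)** With probability at least $1-\delta_2$, we have $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta$ for all $0\le t\le n$.
- **(F2)** Always, $\sum_{t=1}^n\min\{1,\|a_{I_t}\|^2_{V_{t-1}^{-1}}\}\le2\Lambda$.

These facts concern only the second stage, whose guarantee [9] also takes as given.

### 2.2 Problem Formulation

UCB-SR starts from $T_j=\hat\mu_j=\bar\mu_j=0$. In each round it retrieves the $h$ arms with the largest indices $\bar\mu_j$ and lets LinUCB play one. Then, for every $j\in\mathcal S_t$, it performs in order

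$$T_j\leftarrow T_j+1,\qquad \hat\mu_j\leftarrow\frac{T_j\hat\mu_j+X_t}{T_j+1}\ \text{ if }j=I_t,\qquad \bar\mu_j\leftarrow\hat\mu_j+\sqrt{\frac{2\log n}{T_j}}.$$

We break ties by a fixed order of the arms.

**Claim (Theorem 1 of [9]).** *Let $\gamma=\binom{k-1}{\lceil (k-1)/2\rceil}(k-h)$. With probability at least $1-n^{-2}-\delta_2$, UCB-SR satisfies*

$$R(n)\le\underbrace{\frac{16(k-1)}{h\bar\Delta}\Big(1+\log\frac{\gamma nh\bar\Delta^2}{16(k-1)}\Big)}_{\mathcal T_1}+\underbrace{(2k-1)\bar\Delta}_{\mathcal T_2}+R_2(n,h).\tag{2}$$

Two points need to be settled. First, $\mathcal T_1\to-\infty$ as $\bar\Delta\to0$ while the other terms stay bounded, so no algorithm satisfies (2) on all instances. We therefore consider the range $\mathcal T_1\ge0$, that is, $\gamma nh\bar\Delta^2\ge16(k-1)/e$. All counterexamples below lie in this range, and they also refute (2) in expectation.

Second, [9] describes $R_2(n,h)$ only as the regret of an $h$-armed algorithm, bounded with probability $1-\delta_2$. We take it to be the guarantee (1). One could instead use the realized regret of the second stage,

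$$\widehat R_2(n)=\sum_{t=1}^n\Big(\max_{i\in\mathcal S_t}\mu_i-\mu_{I_t}\Big),$$

or the expression $8\sqrt{nh\log n}+3h\bar\Delta$ quoted in the discussion in [9]. Sec. 4.3 shows that with either alternative, (2) fails for every algorithm.

## 3 TWO-STAGE BANDITS

In Sec. 3.1 the first stage is told the winning score. In Sec. 3.2 it learns only the played arm and its reward.

### 3.1 Two-Stage Bandit with Score Feedback

We begin with a counterexample showing that UCB-SR must be changed. In all counterexamples, $\lambda=B=1$ and $\delta_2=1/n$.

**Proposition 1 (Linear Regret of UCB-SR).** *For each $n\ge3$ there is a noiseless instance with $k=6$, $h=2$ and $d=1$ on which UCB-SR has $R(n)\ge n$, while the right side of (2) is $O(\sqrt n\log n)$. The same holds if the indices start at $+\infty$.*

Two steps of the argument in [9] fail. Its Definition 1 counts plays, whereas the algorithm counts retrievals. In addition, the proof of its Lemma 1 bounds $\max_j\exp(-u_jc^2\Delta_j^2/2)$ by substituting the largest $u_j$ and the largest $\Delta_j$, although the exponential decreases in both.

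Algorithm 1 keeps the top-$h$ rule, the LinUCB second stage, the single observed reward, and the update of all $h$ candidates.

**Algorithm 1: Two-Stage UCB with Score Feedback**

```
1  μ̄_j ← +∞ for all j ∈ [k]
2  for t ← 1, ..., n do
3      S_t ← the h arms with the largest μ̄_j
4      I_t ← argmax_{i ∈ S_t} U_t(i);   v_t ← U_t(I_t)
5      play I_t, observe X_t, and update LinUCB
6      μ̄_j ← min{μ̄_j, v_t} for all j ∈ S_t
```

The changes are in Lines 1 and 6. The first stage still sees no features. It does receive the number $v_t$, which LinUCB has already computed. This message is an addition to the protocol of [9].

### 3.2 Two-Stage Bandit with Reward Feedback

If no score can be sent back, the natural repair is to count plays. Algorithm 2 does so with a parameter $\ell\ge1$. The choice $\ell=\log n$ gives the bonus of UCB-SR.

**Algorithm 2: Two-Stage UCB with Reward Feedback**

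```
1  μ̄_j ← +∞ and N_j ← 0 for all j ∈ [k]
2  for t ← 1, ..., n do
3      S_t ← the h arms with the largest μ̄_j
4      the second stage plays some i ∈ S_t
5      N_i ← N_i + 1
6      μ̄_i ← (average reward of arm i) + sqrt(2ℓ / N_i)
```

## 4 REGRET ANALYSIS

This section states and discusses the bounds. Complete proofs are in Appendix A.

### 4.1 Upper Bound of Algorithm 1

We need one event, which concerns only the second stage.

**Definition 1.** *Let $E$ be the event that $U_t(1)\ge\mu_1$ for all $t\le n$ and*

$$\sum_{t=1}^n\min\{\bar\Delta,|v_t-\mu_{I_t}|\}\le R_2(n,h).$$

Facts (F1) and (F2) give $\mathbb P(E)\ge1-\delta_2$. The displayed sum already pays for every round with $v_t\ge\mu_1$, whether or not the best arm was retrieved. Only the other rounds need to be counted.

**Definition 2.** *Round $t$ is low if $v_t<\mu_1$.*

**Lemma 1 (Number of Low Rounds).** *On $E$, the candidate sets of the low rounds are pairwise disjoint subsets of $\{2,\dots,k\}$. Hence at most $\lfloor(k-1)/h\rfloor$ rounds are low.*

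Each low round costs at most $\bar\Delta$, which gives the main result.

**Theorem 1 (Regret Upper Bound of Algorithm 1).** *For all $n\ge1$ and $1\le h<k$, with probability at least $1-\delta_2$, Algorithm 1 satisfies*

$$R(n)\le\Big\lfloor\frac{k-1}{h}\Big\rfloor\bar\Delta+R_2(n,h).\tag{3}$$

*In particular, whenever $\mathcal T_1\ge0$, inequality (2) holds with this probability. If also $\delta_2\le k/n$, then (2) holds for $\mathbb E[R(n)]$.*

Compared with (2), the term $\mathcal T_1$ disappears, the coefficient $2k-1$ drops to $\lfloor(k-1)/h\rfloor$, and the first stage adds no failure probability. The cost of retrieval does not grow with the horizon.

### 4.2 Upper Bound of Algorithm 2

Without scores, the counting argument of Auer et al. [2] applies to the rounds in which the best arm is missed.

**Theorem 2 (Regret Upper Bound of Algorithm 2).** *For any second stage, with probability at least $1-kne^{-\ell}$, Algorithm 2 satisfies*

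$$R(n)\le\sum_{i:\Delta_i>0}\Big(\frac{8\ell}{\Delta_i}+\Delta_i\Big)+\widehat R_2(n).$$

Taking $\ell=\log(kn^3)$ gives confidence $1-n^{-2}$ and a first-stage cost logarithmic in $n$, which is the qualitative conclusion of [9]. The quantitative conclusion does not survive this repair.

**Proposition 2 (Counting Plays Is Not Enough).** *Fix $h$. For even $k\ge2h+2$ and $n=k^4$, there is a noiseless instance with $d=1$ and $\bar\Delta=1$ on which Algorithm 2 has $R(n)\ge k^{5/2}/4$, for every $\ell\ge1$ and every second stage. The right side of (2) is $O(k^2\log k)$.*

### 4.3 Lower Bound

The first term of (3) is the cost of scanning the arms once. Run any deterministic algorithm with $d=1$, $\theta^*=1$, no noise, and all features zero. Its first $\lfloor(k-1)/h\rfloor$ candidate sets omit some arm. Changing that arm's feature to $\bar\Delta$ leaves these rounds unchanged and makes each of them cost $\bar\Delta$.

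The next theorem rules out the other two readings of $R_2$. Its proof is a standard change of measure [4, 7].

**Theorem 3 (Lower Bound for the First Stage).** *Let $k\ge8h+1$, $m\in[n]$ and $0<\epsilon\le1$. For every two-stage algorithm there is a unit-variance Gaussian instance with orthonormal features, a unique best arm, smallest positive gap $\epsilon$, and $\bar\Delta=1$, on which*

$$\mathbb P\Big(R(n)-\widehat R_2(n)\ge\frac{m\epsilon}2\Big)\ge\frac14\exp\Big(-\frac{2m\epsilon^2}{k-1}\Big).$$

First, fix $h$ and take $m=n=k^4$ and $\epsilon=\frac13\sqrt{(k-1)/n}$. With probability greater than $1/5$,

$$R(n)\ge R(n)-\widehat R_2(n)\ge\tfrac16k^2\sqrt{k-1}.$$

Since $\gamma\le k2^k$, we have $\mathcal T_1+\mathcal T_2=O(k^2)$. Also $8\sqrt{nh\log n}+3h=O(k^2\sqrt{\log k})$. For large $k$, therefore, every algorithm violates (2) under both alternative readings in Sec. 2.2. In particular, the gaps in Theorem 2 cannot be replaced by $\bar\Delta$.

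Second, fix $h>128$ and $k\ge8h+1$. Take $\epsilon=1$, so that all positive gaps are equal, and $m=\lfloor\frac14(k-1)\log n\rfloor$. As $n\to\infty$, with probability at least $1/(4\sqrt n)$,

$$R(n)-\widehat R_2(n)\ge\big(\tfrac18-o(1)\big)(k-1)\log n.$$

This exceeds $\mathcal T_1+\mathcal T_2=(16/h+o(1))(k-1)\log n$. Thus Theorem 2 cannot gain the factor $1/h$ at the claimed confidence, even with equal gaps.

## 5 RELATED WORK

### 5.1 Two-Stage Recommender System

The model and the top-$h$ rule are those of Liu et al. [9]. We do not treat their linear-retrieval variant or their lower bound. Hron et al. [5] showed that uncoordinated exploration in the two stages can cause linear regret, and proposed synchronizing the first stage with the ranker's means and variances. Line 6 of Algorithm 1 is a one-number form of that idea. The split of $R(n)$ into $\widehat R_2(n)$ and a retrieval term is from Hron et al. [6].

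### 5.2 Bandit in Recommendation

Li et al. [8] applied LinUCB to recommendation, and the guarantee (1) is due to Abbasi-Yadkori et al. [1]. Desautels et al. [3] used outdated upper bounds to avoid rescoring every arm.

The closest argument to ours is that of Tong et al. [10], for a different algorithm that keeps $p$ arms and samples $q$ challengers uniformly in each round. They maintain running minima of LinUCB scores and note that a score below $\mu_1$ stays there. They then charge separately the rounds in which every candidate has such a score. A supermartingale and a maximal inequality bound the number of these rounds by $\lceil\frac{k-p}{q}\log\frac{k-p}{\delta'}\rceil$, with additional failure probability $\delta'$. Lemma 1 replaces that step by disjointness, which also removes the logarithm and $\delta'$.

## 6 CONCLUSION

The main theorem of [9] does not hold for UCB-SR. Once the first stage caps its indices at the winning score, the published inequality holds whenever $\mathcal T_1\ge0$, with $R_2$ the standard LinUCB guarantee. The reason is that every round not paid for by LinUCB rules out $h$ new arms. With rewards alone, a logarithmic bound in terms of all the gaps remains valid.

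## A APPENDIX

### A.1 Related Proofs for Theorem 1

**Proof of Lemma 1.** On $E$, whenever $1\in\mathcal S_t$ we have $v_t\ge U_t(1)\ge\mu_1$. Hence $\bar\mu_1\ge\mu_1$ at all times, and arm 1 is never a candidate in a low round. By the top-$h$ rule, each candidate in a low round therefore begins it with index at least $\bar\mu_1\ge\mu_1$. It ends the round with index at most $v_t<\mu_1$. Indices never increase, so this happens to each arm at most once. □

**Proof of Theorem 1.** On the event in (F1), Cauchy–Schwarz gives $0\le U_t(i)-\mu_i\le2\beta\|a_i\|_{V_{t-1}^{-1}}$ for all $i$ and $t\le n$. By Cauchy–Schwarz again and (F2),

$$\sum_{t}\min\{\bar\Delta,|v_t-\mu_{I_t}|\}\le\max\{\bar\Delta,2\beta\}\sum_t\min\{1,\|a_{I_t}\|_{V_{t-1}^{-1}}\}\le R_2(n,h).$$

Thus $\mathbb P(E)\ge1-\delta_2$.

Suppose $E$ holds. A round that is not low has $\Delta_{I_t}\le\min\{\bar\Delta,v_t-\mu_{I_t}\}$, so these rounds cost at most $R_2(n,h)$ in total. By Lemma 1, the low rounds cost at most $\lfloor(k-1)/h\rfloor\bar\Delta$. This proves (3), and (2) follows when $\mathcal T_1\ge0$.

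If $\delta_2\le k/n$, the event $E^c$ adds at most $\delta_2n\bar\Delta\le k\bar\Delta$ to the expectation. The last assertion follows since $\lfloor(k-1)/h\rfloor+k\le2k-1$. □

### A.2 Related Proofs for Theorems 2 and 3

**Proof of Theorem 2.** Let $\hat\mu_i^{(s)}$ be the average of the first $s$ rewards of arm $i$. Consider, for $s\in[n]$, the $kn$ inequalities

$$\hat\mu_1^{(s)}\ge\mu_1-\sqrt{2\ell/s},\qquad \hat\mu_i^{(s)}\le\mu_i+\sqrt{2\ell/s}\quad(i\ne1).$$

By the sub-Gaussian tail bound, each fails with probability at most $e^{-\ell}$. Suppose all of them hold.

Let a suboptimal arm $i$, with $s\ge1$ earlier plays, be played in a round with $1\notin\mathcal S_t$. Then

$$\mu_1\le\bar\mu_1\le\bar\mu_i\le\mu_i+2\sqrt{2\ell/s},$$

so $s\le8\ell/\Delta_i^2$. Including its first play, arm $i$ is played in at most $1+8\ell/\Delta_i^2$ such rounds. The rounds with $1\in\mathcal S_t$ cost at most $\widehat R_2(n)$ in total. □

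**Proof of Theorem 3.** Let $\mathbb P_0$ be the law of the first $m$ rounds, candidate sets included, when arms $1,\dots,k-1$ have mean $0$ and arm $k$ has mean $\epsilon-1$. For $i<k$, obtain $\mathbb P_i$ by raising the mean of arm $i$ to $\epsilon$, which makes it the best arm.

Let $N_i$ and $C_i$ count the plays and retrievals of arm $i$ in these rounds. Since $\sum_{i<k}(N_i+C_i/h)\le2m$, some $i<k$ satisfies

$$\mathbb E_0[N_i]\le\frac{2m}{k-1},\qquad \mathbb E_0[C_i]\le\frac{2hm}{k-1}\le\frac m4.$$

By Markov's inequality, $G=\{C_i\le m/2\}$ has $\mathbb P_0(G)\ge1/2$. The chain rule for relative entropy [7, Lemma 15.1] gives $D(\mathbb P_0,\mathbb P_i)=\mathbb E_0[N_i]\epsilon^2/2$. Apply data processing to the indicator of $G$ and bound the binary entropy by $\log2$. This yields

$$\frac{m\epsilon^2}{k-1}\ge D(\mathbb P_0,\mathbb P_i)\ge\frac12\log\frac1{\mathbb P_i(G)}-\log2.$$

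Hence $\mathbb P_i(G)\ge\frac14\exp(-2m\epsilon^2/(k-1))$. On $G$, at least $m/2$ candidate sets omit arm $i$, and each adds at least $\epsilon$ to $R(n)-\widehat R_2(n)$. All other rounds add a nonnegative amount. □

### A.3 Related Proofs for the Counterexamples

**Proof of Proposition 1.** Let $M=3\sqrt{2\log n}$ and $\theta^*=1$. The features, which equal the rewards, are

$$a_1=M+1,\qquad a_2=-(M+2),\qquad a_3=\dots=a_6=M.$$

Every positive gap is at least $1$. We have $\bar\Delta=\Theta(\sqrt{\log n})$, $\Lambda=O(\log n)$ and $\beta=O(\sqrt{\log n})$, so the right side of (2) is $O(\sqrt n\log n)$. It remains to place the arms in the tie-breaking order so that arm 1 is never played.

*Indices starting at $0$.* Arrange that $\mathcal S_1=\{3,4\}$. From then on these two arms have positive indices, while all other indices remain $0$. Arm 1 is never retrieved.

*Indices starting at $+\infty$.* Arrange that $\mathcal S_1=\{1,2\}$. Since $U_1(i)=\beta|a_i|$, LinUCB plays arm 2, and the index of arm 1 becomes $\sqrt{2\log n}=M/3$. Rounds 2 and 3 retrieve the other four arms in pairs and play one from each pair. The estimates of these two arms become $M/2$, and later updates only move them toward $M$. Their indices thus exceed $M/3$ forever, and arm 1 is never retrieved again. □

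Random tie-breaking does not rescue the Claim: in each case, some placement of the arms produces the required $\mathcal S_1$ with probability at least $1/15$.

**Proof of Proposition 2.** Let $\theta^*=1$ and $\epsilon=\sqrt{k/n}$. Take $a_1=1$, $a_k=0$, and $a_j=1-\epsilon$ otherwise. If arm 1 is played at most $n/2$ times, then $R(n)\ge n\epsilon/2=k^{5/2}/2$.

Otherwise, arm 1 is retrieved in some round after exactly $n/2$ plays, with index $1+\sqrt{4\ell/n}$. At least $k-h-1\ge k/2$ arms of gap $\epsilon$ are left out in that round. The index of each such arm $j$ is at most that of arm 1. Using $k\ge4$ and $\ell\ge1$,

$$\sqrt{2\ell/N_j}\le\epsilon+\sqrt{4\ell/n}\le2\sqrt{k\ell/n}.$$

Thus $N_j\ge n/(2k)$, and $R(n)\ge\frac k2\cdot\frac n{2k}\cdot\epsilon=k^{5/2}/4$.

Finally, $\gamma\le k2^k$ gives $\mathcal T_1+\mathcal T_2=O(k^2)$, and (1) gives $R_2(n,h)=O(k^2\log k)$. □
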